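# The Hardness Threshold for Linear Weak Learners and Attainable Rates of Convergence in Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge that an efficient linear weak learner can guarantee is determined. For any $m$ weighted points in $\mathbb{R}^d$, Mannor and Meir constructed a linear classifier of error $1/2-\gamma$ with $\gamma$ of order $1/m$, and asked at which $\gamma$ the task becomes NP-hard. We show that their method already reaches the threshold: it attains $\gamma=1/(2m)$, while $(1+\epsilon)/(2m)$ is NP-hard. For points in general position the threshold is $d/(2m)$, which is attained by interpolating the $d$ heaviest points. Improving on that classifier by any amount is NP-hard, even when a linear classifier of error $\epsilon$ exists. We also find the best training error that efficient boosting can guarantee after $T$ rounds. It is $1/2-(1+o(1))Td/(2m)$, even on samples where an ideal weak learner would give exponential convergence.

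## 1 Introduction

Boosting turns a weak learner, whose error is at most $1/2-\gamma$ under every distribution on the training set, into a classifier with small training error and large margin [19]. Its guarantees depend on the *edge* $\gamma$ that the weak learner actually delivers. For linear classifiers on $m$ points in $\mathbb{R}^d$, Mannor and Meir [16] gave a polynomial-time learner with $\gamma=1/(4m)$. This is too small for generalization bounds, whereas maximizing the edge is NP-hard [13]. In their Remark 1 they raised the problem of locating the transition between the two regimes.

Other work has approached the transition from above. After the constant-factor results of [1],[4], Guruswami and Raghavendra [10] and Feldman *et al.* [7] proved that any constant edge is NP-hard to attain, even when a nearly perfect linear classifier exists (see also [8]). Under a stronger assumption, [7] reaches edges that tend to zero more slowly than any power of $1/m$. Khot and Saket [15] exclude a constant edge for data labelled by an intersection of two halfspaces. Under average-case or lattice assumptions, Daniely [5] and Tiegel [20] exclude inverse-polynomial edges for arbitrary hypotheses. Their results concern the true error, and uniform convergence transfers them to a sample only for edges above about $\sqrt{d/m}$.

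This paper has two main contributions. First, we locate the transition, including its leading constant. It lies at $1/(2m)$ for arbitrary points and at $d/(2m)$ for points in general position (Theorems 2 and 3). For unweighted points in general position it is sharp to a single example (Theorem 4), which also shows that recognizing neighborly polytopes is coNP-complete. For unweighted points in arbitrary position, a new algorithm handles every constant multiple of $1/m$ (Theorem 1).

Second, we show that the threshold $(1+o(1))d/(2m)$ persists when *every* distribution on the sample admits a linear classifier of error at most $\epsilon$, and that it applies to each term of a weighted vote. This determines the worst-case rate of convergence of efficient boosting (Theorem 5).

All our reductions are deterministic, and several of their ingredients are known. The passage from label cover to sparse vectors follows [2], and the use of dispersers to reach an optimal exponent follows [21]. Combining equations and replacing each by two inequalities is the method of [7],[10]. The main new step is Lemma 7, which holds every classifier to about one example per dimension beyond the break-even point in correct minus incorrect answers.

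## 2 Construction of Efficient Weak Learners

A sample $S=\{(x_i,y_i)\}_{i=1}^m$ consists of distinct points $x_i\in\mathbb{Q}^d$, written in binary, with labels $y_i=\pm1$. The dimension is part of the input. The sample is in *general position* if $m>d$ and no hyperplane contains $d+1$ of its points. A linear classifier is a function $h(x)=\mathrm{sgn}(a\cdot x+b)$. After a small change of $b$ we may assume that no sample point lies on its boundary.

For a probability vector $P$, the edge of $h$ is $\frac12\sum_iP_iy_ih(x_i)$, so that its error is $1/2$ minus its edge. Let $\gamma(S,P)$ be the largest edge of a linear classifier, and let $\gamma(S)=\min_P\gamma(S,P)$. By the minimax theorem, $2\gamma(S)$ is the largest margin of a convex combination of linear classifiers.

The *lead* of a classifier is the number of examples it gets right minus the number it gets wrong. A lead of $k$ is an edge of $k/(2m)$ under the uniform distribution. We write $\Lambda(S)$ for the largest lead of a linear classifier.

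Put $v_i=y_i(x_i,1)\in\mathbb{R}^{d+1}$, so that $w=(a,b)$ is correct on example $i$ when $w\cdot v_i>0$. No two of these vectors are parallel. A *flat* is the set of all the $v_i$ lying in some linear subspace. Our first lemma is the argument of [16, Lemma 1] with its constant made sharp. Part (b) is folklore.

**Lemma 1** *Given $S$ and $P$, one can find in polynomial time*

*(a) a linear classifier of edge at least $\frac12\max_iP_i\ge 1/(2m)$;*

*(b) if $S$ is in general position, a linear classifier whose edge is at least half the sum of the $d$ largest weights, and hence at least $d/(2m)$.*

**Proof** We first show how to extend a classifier from a proper flat $F$ to the whole sample. Choose $g$ orthogonal to $F$ and to no other $v_i$. If $g_0,g_1,\ldots$ is a basis of $F^\perp$, then $g=\sum_jr^jg_j$ works for some integer $1\le r\le md+1$.

Let $w$ be orthogonal to no member of $F$. For large $C$, the classifiers $w+Cg$ and $w-Cg$ agree with $w$ on $F$ and disagree with each other everywhere else. For one of them, the examples outside $F$ contribute a nonnegative amount to the edge.

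In (a) let $F$ consist of the heaviest vector, and in (b) of the $d$ heaviest. In both cases $F$ is a linearly independent flat, so some $w$ is correct on all of it. ∎

For uniform weights more can be done, using a higher-dimensional Sylvester–Gallai theorem.

**Lemma 2** (Hansen [12]) *A finite set of pairwise non-parallel real vectors of rank $n\ge3$ has a flat $F$ of rank $n-2$ and a member $v\notin F$ such that $F\cup\{v\}$ is a flat.*

**Theorem 1** *For every $k\ge1$, a linear classifier of lead at least $\min\{k,\Lambda(S)\}$ can be found in time $m^{2k}$ times a fixed polynomial in the input length.*

**Proof** Write $\Lambda(F)$ for the largest lead on the subsample $F$. The extension step of Lemma 1 shows that $\Lambda$ is monotone on flats. If $v$ is outside the span of $F$, then $\Lambda(F\cup\{v\})=\Lambda(F)+1$. Flats of rank one or two have $\Lambda\ge1$. By Lemma 2 and induction, every flat of rank $n$ therefore has $\Lambda\ge\lceil n/2\rceil$.

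If the whole sample has rank at most $2k-1$, let $F$ be the whole sample. Otherwise let $F$ be any flat of rank $2k-1$, so that $\Lambda(F)\ge k$. Linear classifiers produce at most $2m^{2k-2}$ sign patterns on $F$. List them by inserting one vector at a time and testing feasibility by linear programming. Choose the best pattern and extend it as in Lemma 1. ∎

**Remark 1** Under uniform weights, the problem of finding an edge of $m^{-1+o(1)}$ is thus solvable in subexponential time, and that of finding $O(1/m)$ in polynomial time. An exponent linear in $k$ is necessary under the $k$-SUM conjecture, by a reduction of Munteanu, Omlor and Phillips [18].

## 3 Hardness of a Larger Edge

A *vote* of $T$ linear classifiers is a function $\mathrm{sgn}(\alpha_0+\sum_{j=1}^T\alpha_jh_j)$ with real coefficients. The following theorem is the basis of the results in this section. Logarithms are to base two.

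**Theorem 2** *Fix rationals $0<\epsilon\le1/4$ and $\epsilon\le\beta<1$. For samples of $m$ points in general position in dimension $d=\lceil m^\beta\rceil$, it is NP-hard to distinguish between the following cases.*

*(A) For every distribution on $S$, some linear classifier has error at most $\epsilon$.*

*(B) For every $T$, every vote of $T$ linear classifiers has lead at most $T(d+m^\epsilon)$. In particular, $\Lambda(S)\le d+m^\epsilon$.*

We use two published results. A *label cover* instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to that of its right end. The *value* is the largest fraction of edges that can be satisfied.

**Lemma 3** *(a)* ([6], Corollary 1.4) *For every constant $c$, given a label cover instance of size $n$, with $|E|,|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-c}$.*

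*(b)* ([11]) *There is an absolute integer constant $c_0$ with the following property. For powers of two $M$ and $Y$ with $M\ge Y^2\ge4$, one can construct in time polynomial in $M$ a list of $M$ subsets of $\{1,\ldots,Y\}$, each of size at most $(\log M)^{c_0}$, any $Y^2$ of which cover more than $Y/2$ elements.*

Part (b) is the covering property of the extractor of [11] that has logarithmic seed length and error $1/4$, and outputs half of the min-entropy. The next two lemmas put these results in the form we need.

**Lemma 4** *Fix an integer $c\ge1$. Let $N$ be a power of two, and put $K=(\log N)^c$ and $\kappa=N\cdot N!$. Given a rational subspace $Z\subseteq\mathbb{R}^N$ and an integer $1\le s\le N/K$, it is NP-hard to distinguish between the following cases.*

*(A) $Z$ contains a $0/1$ vector with exactly $s$ ones.*

*(B) Every $z\in Z$ has at least $Ks$ coordinates of absolute value at least $|\sum_jz_j|/\kappa$.*

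**Proof** Apply Lemma 3(a) with exponent $c+1$. Let $s=|E|$, and let $N$ be the least power of two that is at least $n^2$. For large $n$ we have $K\le(\log n)^{c+1}$ and $Ks\le N$. Use one coordinate $z_{e,a}$ for each $e\in E$ and $a\in\Sigma$, and require the remaining coordinates to vanish. The other equations defining $Z$ are as follows:

- $z_{e,a}=0$ if $\pi_e(a)$ is undefined;
- $z_{e,a}$ depends only on $a$ and the left end of $e$;
- $\sum_{a:\pi_e(a)=b}z_{e,a}$ depends only on $b$ and the right end of $e$;
- $\sum_az_{e,a}$ is the same for all $e$.

All coefficients are $0$ or $\pm1$. The indicator vector of a labelling of value $1$ gives (A).

Now suppose that the value is at most $1/K$, and let $z\in Z$ have nonzero sum. Give each right vertex a label $b$ for which the sum in the third condition is nonzero. Give each left vertex a uniformly random label among those with $z_{e,a}\ne0$. If $e$ has $n_e$ such labels, it is satisfied with probability at least $1/n_e$. By convexity the value is at least $s/\sum_en_e$, so $z$ has at least $Ks$ nonzero coordinates.

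Suppose that (B) fails for some $z$, and let $J$ index its coordinates of absolute value less than $|\sum_jz_j|/\kappa$. Fewer than $Ks$ indices lie outside $J$, so every vector of $Z$ that vanishes on $J$ has sum zero. The all-ones vector is therefore a linear combination of the defining equations and the unit vectors indexed by $J$. By Cramer's rule the coefficients can be taken at most $N!$ in absolute value. This gives $|\sum_jz_j|\le N!\sum_{j\in J}|z_j|<|\sum_jz_j|$, a contradiction. ∎

From now on we index the $N$ coordinates by the field $\mathbb{F}$ with $N$ elements.

**Lemma 5** *Let $2\le Ks\le N$, and let $M\ge N^4$ be a power of two. In time polynomial in $M$ one can construct sets $B_1,\ldots,B_M\subseteq\mathbb{F}$, each of size at most $3(\log M)^{c_0}N/(Ks)$, such that every set of at least $Ks$ elements is disjoint from fewer than $N^4$ of them.*

**Proof** Fix $Q\subseteq\mathbb{F}$ of size $\lceil2N/(Ks)\rceil\le3N/(Ks)$. Apply Lemma 3(b) with $Y=N^2$, regarding its sets as subsets of $\mathbb{F}^2$. Let $B_i$ be the union of the sets $u+vQ$ over all $(u,v)$ in the $i$th subset.

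Let $|J|\ge Ks$. For uniform $(u,v)$, the elements $u+vq$ with $q\in Q$ are uniform and pairwise independent. By Chebyshev's inequality they all miss $J$ with probability at most $N/(|Q||J|)\le1/2$. Any $N^4$ of the subsets together contain more than half of all $(u,v)$, so one of the corresponding $B_i$ meets $J$. ∎

The next lemma lets us ignore general position until the end of a construction. For a nonempty set $I$ of examples put
$$\nu(I)=\max_{\|(a,b)\|_\infty=1}\ \min_{t\in I}\ y_t(a\cdot x_t+b).$$

**Lemma 6** *Any $m>d$ labelled rational points, not necessarily distinct, can be moved into general position in polynomial time so that every nonzero $\nu(I)$ keeps its sign.*

**Proof** The number $\nu(I)$ is the largest of the values of $2(d+1)$ linear programs, one for each facet of the cube. Hence it is either zero or at least $2^{-p}$ in absolute value, where $p$ is a fixed polynomial in the input length. Replace $x_t$ by $x_t+\xi(t,t^2,\ldots,t^d)$. This changes $\nu(I)$ by at most $\xi dm^d$.

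The determinant that tests $d+1$ of the new points for affine independence is a polynomial in $\xi$. Its coefficient of $\xi^d$ is a nonzero Vandermonde determinant, and all its coefficients have polynomial bit length. Its nonzero roots thus have absolute value at least $2^{-p'}$ for another fixed polynomial $p'$. Any positive $\xi<\min\{2^{-p'},2^{-p}/(dm^d)\}$ will do. ∎

We now construct the sample. Take an instance $(Z,s)$ of Lemma 4 with $c=c_0+1$, where we may assume that $N$ is large. Set
$$M=N^{\lceil6/\epsilon\rceil},\qquad m=2M,\qquad R=N^2,\qquad D=d-N\dim Z .$$
Since $d\ge m^\epsilon\ge N^6$, we have $D\ge1$.

Identify the indices $1,\ldots,R$ with the elements $(\ell,j)\in\mathbb{F}^2$. For $w\in\mathbb{R}^{R+D}$, call $(w_{(\ell,j)})_{j\in\mathbb{F}}$ the $\ell$th *block* of $w$. Let $W$ be the space of all $w$ whose $N$ blocks lie in $Z$, the last $D$ coordinates being free. Then $\dim W=d$. Put $\sigma(w)=w_1+\cdots+w_R$ and
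$$G=2(R+D+1),\qquad U=G^3,\qquad \eta=\frac1{2N\kappa},\qquad \tau=\frac{\eta}{2U^{mR}} .$$

For $1\le i\le M$ and $0\le\alpha\le R+D$, let $c_{i\alpha}=\tau$ if $\alpha=(\ell,j)$ with $\ell+j\notin B_i$. In every other case, including $\alpha=0$ and $\alpha>R$, let $c_{i\alpha}=1$. The $i$th *pair* consists of the examples $t=2i-1$ and $t=2i$. For these two values of $t$ define $y_t=(-1)^t$ and
$$f_t(w_0,w)=\sum_{\alpha=0}^{R+D}c_{i\alpha}U^{t\alpha}w_\alpha+y_t\eta\,\sigma(w),\qquad w_0\in\mathbb{R},\ w\in W. \tag{1}$$

Fix a rational basis of $W$, let $a$ be the coordinate vector of $w$, and let $b=w_0$. The coefficient of $w_0$ in (1) is $1$, so $f_t=a\cdot x_t+b$ for a point $x_t\in\mathbb{Q}^d$ computable in polynomial time. These are our points. We say that a nonzero $(w_0,w)$ *wins* pair $i$ if $f_{2i-1}\le0\le f_{2i}$.

**Lemma 7** *In case (B) of Lemma 4, no nonzero $(w_0,w)$ wins more than $(d+m^\epsilon)/2$ pairs.*

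**Proof** The idea is that winning a pair requires a positive term of the sum in (1) to overtake a negative one, and there are few opportunities for this to happen. Fix $(w_0,w)\neq0$. Let $\mu_t>0$ be the largest absolute value of the terms $c_{i\alpha}U^{t\alpha}w_\alpha$ at $t$.

Some block $\ell$ has a sum of absolute value at least $|\sigma(w)|/N$. By (B), there is a set $J$ of at least $Ks$ indices $j$ with $|w_{(\ell,j)}|\ge2\eta|\sigma(w)|$. If $B_i$ meets $\ell+J$, then both examples of pair $i$ satisfy
$$\eta|\sigma(w)|\le\mu_t/2. \tag{2}$$
By Lemma 5, fewer than $N^4$ pairs violate (2). We set these aside.

Let $i$ be any other pair that is won. At $t=2i-1$ some negative term has absolute value at least $\mu_t/G$. Otherwise the largest term would be positive and the negative terms would total less than $\mu_t/2$ in absolute value, so that (2) would give $f_t>0$. Let $\lambda_i$ be the index of such a term. In the same way, let $\rho_i$ be the index of a positive term of size at least $\mu_t/G$ at $t=2i$. Thus $w_{\lambda_i}<0<w_{\rho_i}$. Consider the ratio
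$$\phi_i(t)=\frac{c_{i\rho_i}|w_{\rho_i}|}{c_{i\lambda_i}|w_{\lambda_i}|}\,U^{t(\rho_i-\lambda_i)} .$$
By the choice of the indices, $\phi_i(2i-1)\le G$ and $\phi_i(2i)\ge1/G$. Since $U>G^2$, it follows that
$$\lambda_i<\rho_i,\qquad\text{and}\qquad \phi_i(t)>G\ \text{ for all }t\ge2i+1. \tag{3}$$

We count these pairs in three groups. Note that $(\alpha,c_{i\alpha})$ takes at most $2R+1$ values with $\alpha\le R$.

*Pairs with $\lambda_i<\rho_i\le R$.* Suppose that $i<i'$ have the same quadruple $(\lambda_i,c_{i\lambda_i},\rho_i,c_{i\rho_i})$. Then $\phi_i(2i'-1)=\phi_{i'}(2i'-1)\le G$, contrary to (3). This group has at most $(2R+1)^2$ members.

*Pairs with $\lambda_i\le R<\rho_i$.* Suppose that $i<i'$ have the same $(\lambda_i,c_{i\lambda_i})$. Index $\rho_i$ has coefficient $1$ in every pair. By (3), its term at $t=2i'-1$ exceeds $G$ times the absolute value of the term of index $\lambda_{i'}$. This contradicts the choice of $\lambda_{i'}$, so this group has at most $2R+1$ members.

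*Pairs with $R<\lambda_i<\rho_i$.* All the coefficients involved equal $1$. Let $i<i'$ belong to this group. The signs show that $\lambda_{i'}\ne\rho_i$. Suppose that $\lambda_{i'}<\rho_i$. The ratio of the absolute values of terms $\rho_i$ and $\lambda_{i'}$ is at least $1/G$ at $t=2i$, and hence at least $U/G>G$ at $t=2i'-1$. This is again a contradiction. Therefore $\lambda_i<\rho_i<\lambda_{i'}<\rho_{i'}$. Each member uses two new indices out of $D$, so this group has at most $D/2\le d/2$ members.

Finally, $N^4+(2R+1)^2+(2R+1)\le N^6/2\le m^\epsilon/2$ for $N\ge4$. ∎

**Proof of Theorem 2** In case (A) of Lemma 4, let $z$ be the $0/1$ vector and $J$ its support. For each $\ell\in\mathbb{F}$, consider the classifier whose $\ell$th block is $z$ and whose other coordinates, including $w_0$, are zero. If $B_i$ misses $\ell+J$, both examples of pair $i$ satisfy
$$y_tf_t\ge\eta s-s\tau U^{mR}=\eta s/2>0 .$$
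For fixed $i$, the number of $\ell$ for which $B_i$ meets $\ell+J$ is at most
$$s|B_i|\le3(\log M)^{c_0}N/K=O(N/\log N),$$
which is at most $\epsilon N$ for large $N$. We thus have $N$ sets of examples, each classified with strict inequalities by some linear classifier, and every example lies in at least $(1-\epsilon)N$ of them. Under any distribution, one of these sets has weight at least $1-\epsilon$.

In case (B), Lemma 7 shows that $\nu(I)<0$ for every union $I$ of more than $(d+m^\epsilon)/2$ pairs.

Now apply Lemma 6, which preserves both conclusions. It remains to bound the lead of a vote in case (B). By negating some of the $h_j$ we may assume that $\alpha_1,\ldots,\alpha_T\ge0$. If the vote is right on both examples of pair $i$, then $h_j(x_{2i})>h_j(x_{2i-1})$ for some $j$, and this $h_j$ is also right on both. There are at most $T(d+m^\epsilon)/2$ such pairs. Each contributes $2$ to the lead, and every other pair contributes at most $0$. ∎

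We can now answer the question of [16] in its original setting of arbitrary weights. Neither part of Lemma 1 can be improved.

**Theorem 3** *Fix a rational $0<\epsilon<1/2$.*

*(a) It is NP-hard to distinguish $\gamma(S,P)\ge m^{-\epsilon}$ from $\gamma(S,P)\le(1+\epsilon)/(2m)$.*

*(b) For samples in general position, it is NP-hard to distinguish $\gamma(S,P)\ge1/2-\epsilon$ from the case in which $\gamma(S,P)$ equals half the sum of the $d$ largest weights and is at most $m^{-1+\epsilon}$. In the second case the classifier of Lemma 1(b) is exactly optimal.*

**Proof** Use the construction of Theorem 2 with both parameters equal to $\epsilon/4$, and let $m_0$ be its number of points. The best lead is at least $(1-\epsilon/2)m_0$ in case (A) and at most $2d$ in case (B). We state weights before normalization.

(a) Let $r=\lceil3/\epsilon\rceil$, and give each existing point weight $1/(2dr)$. Add $m_1=rm_0+1$ new collinear points with alternating labels and weight $1$. Since $m_1$ is odd, every linear classifier has lead $\pm1$ on the new points. The total weight lies between $m_1$ and $m=m_0+m_1\le(1+1/r)m_1$. In case (B), therefore,
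$$\gamma(S,P)\le\frac{1+1/r}{2m_1}\le\frac{(1+1/r)^2}{2m}\le\frac{1+\epsilon}{2m}.$$
In case (A), $\gamma(S,P)\ge\big(m_0/(4dr)-1\big)/(2m)=\Omega(m^{-\epsilon/4})$, which exceeds $m^{-\epsilon}$ for large $m$.

(b) We add $d$ heavy points such that a classifier which is right on all of them wins no pair. Start from the points (1), before they are perturbed, and put $u_i=x_{2i-1}-x_{2i}$. Let $a^*$ represent the vector of $W$ whose last coordinate is $-1$ and whose other coordinates vanish. Then $a^*\cdot u_i>0$ for all $i$.

Let $e_1,\ldots,e_d$ be the unit vectors. For a small $\zeta>0$ of polynomial bit length, the vectors $a^*+\zeta e_j$ form a basis and have positive inner product with every $u_i$. In the dual basis $g_1,\ldots,g_d$, all coordinates of all the $u_i$ are therefore positive. Let $u_{\min}$ be the smallest of them, and let $X$ be the largest $\ell_1$ norm of an $x_t$ in this basis. Choose $C>2X^2/u_{\min}\ge X$, and add the points $Cg_1,\ldots,Cg_d$ with label $+1$.

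Suppose that a nonzero $(a,b)$ wins pair $i$ and is nonnegative on all the new points. Then $a\ne0$, and we may scale so that $\max_j|a\cdot g_j|=1$. Since $-b$ lies between $a\cdot x_{2i-1}$ and $a\cdot x_{2i}$, we have $|b|\le X$. Hence $a\cdot g_j\ge-X/C>-1$ for all $j$, and so $a\cdot g_j=1$ for some $j$. It follows that $a\cdot u_i\ge u_{\min}-2X^2/C>0$, which contradicts winning.

Thus $\nu(I)<0$ whenever $I$ consists of the new points and one pair. Apply Lemma 6 to the enlarged sample. Give the old points weight $1$ and the new points weight $d$.

A classifier that is right on all the new points has weighted lead at most $d^2$. In case (B), any other classifier has weighted lead at most $(d-2)d+2d=d^2$. This is exactly the value guaranteed by Lemma 1(b), and the corresponding edge is at most $d^2/(2m_0)\le m^{-1+\epsilon}$. In case (A) some classifier has error at most $\epsilon/4+d^2/m_0\le\epsilon$ for large $m_0$. ∎

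**Remark 2** Lemma 1 approximates the best edge within a factor of $m$, and it shows that the best margin $2\gamma(S)$ always lies in $[1/m,1]$. By Theorem 2, both quantities are NP-hard to approximate within $m^{1-\epsilon}$, for every $\epsilon>0$.

## 4 The Threshold for Unweighted Samples

For uniform weights and general position, Theorem 2 leaves a window of $m^\epsilon$ above the guaranteed lead $d$. Without the promise (A), hardness begins at the very next example. Like Khachiyan's reduction for degeneracy testing [14], the proof encodes a subset sum as the sum of the roots of a polynomial.

**Theorem 4** *For samples of $m=5d+2$ points in general position, $\Lambda(S)\ge d$ always holds, and deciding whether $\Lambda(S)>d$ is NP-complete.*

**Proof** The first claim is Lemma 1(b), and membership in NP follows from linear programming. We reduce from Subset Sum, with positive integers $s_1,\ldots,s_d$ and positive target $s$. Put
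$$L=4d\Big(1+s+\sum_js_j\Big),\qquad L_j=L^{d+1-j},\qquad \delta=\frac1{2d+1},\qquad c=s+\sum_{j=1}^dL_j .$$
For each $j\le d$ take the five *nodes* $2L_j$, $L_j+s_j\pm\delta$ and $L_j\pm\delta$, all of which lie in $(2L_{j+1},2L_j]$. The open intervals of radius $\delta$ about $L_j$ and $L_j+s_j$ are the *windows* of $j$.

List the nodes as $t_1>\cdots>t_{5d}$. The sample consists of the points $(t_i^{-1},\ldots,t_i^{-d})$ with labels $(-1)^i$, and two extra points $(1/(c\pm\frac12),0,\ldots,0)$ with labels $\pm1$. At node $t_i$ the classifier $(a,b)$ takes the sign of $p(t_i)$, where
$$p(t)=bt^d+a_1t^{d-1}+\cdots+a_d .$$

We first check general position. A nonzero $p$ cannot vanish at $d+1$ nodes. A hyperplane through $d$ nodes and one extra point would make those nodes sum to $c\pm\frac12$. This is impossible, because all nodes are integer multiples of $1/(2d+1)$. A hyperplane through both extra points has $b=a_1=0$, so it contains at most $d-2$ nodes.

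Now consider any classifier. After a small perturbation we may assume that $b\ne0$, that $p$ has simple roots, and that no sample point lies on the boundary. Let $r_1>\cdots>r_e$ be the real roots of $p$, so that $e\equiv d\pmod 2$. Let $n_j$ be the number of nodes above $r_j$, and put $n_0=0$ and $n_{e+1}=5d$. The lead on the nodes is
$$\mathrm{sgn}(b)\sum_{j=0}^e(-1)^j\,\frac{(-1)^{n_{j+1}}-(-1)^{n_j}}2=\mathrm{sgn}(b)\sum_{j=1}^e(-1)^{n_j+j-1},$$
since the two end terms cancel. It is at most $d$. Both extra points are classified correctly exactly when $b>0$ and $|-a_1/b-c|<\frac12$. The total lead is therefore at most $d+2$. It has the parity of $d$, so it exceeds $d$ exactly when
$$b>0,\qquad e=d,\qquad n_j\equiv j-1\ (\mathrm{mod}\ 2)\ \text{ for all }j,\qquad \Big|\sum_jr_j-c\Big|<\tfrac12 . \tag{4}$$

A number in $(2L_{j+1},2L_j)$ that is not a node has $j-1$ nodes above it, modulo two, exactly when it lies in a window of $j$. A solution of the Subset Sum instance thus gives (4), by placing each $r_j$ at the center of the appropriate window.

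Conversely, assume (4). Since $n_d\not\equiv5d\pmod2$, the root $r_d$ lies above the last node, so all the roots are positive. We show by induction that $r_j$ lies in a window of $j$. If this holds for all earlier roots, then $\sum_{i\ge j}r_i$ differs from $\sum_{i=j}^dL_i$ by less than $1+s+\sum_is_i\le L_j/4$. It therefore lies in $(L_j/2,2L_j)$. Its largest summand $r_j$ satisfies
$$2L_{j+1}\le L_j/(2d)<r_j<2L_j ,$$
and the parity condition puts $r_j$ in a window of $j$.

The windows so chosen select a subset of the $s_j$ whose sum differs from $s$ by less than $\frac12+d\delta<1$. That sum equals $s$. ∎

A polytope of dimension $2k$ is *neighborly* if every $k$ of its vertices form a face.

**Corollary 1** *Deciding whether an even-dimensional polytope, given by its vertices, is neighborly is coNP-complete.*

**Proof** That a set of vertices is not a face can be verified by linear programming. For hardness, take the vectors $v_i\in\mathbb{R}^{d+1}$ of the sample in Theorem 4. By general position, the least number of them in an open halfspace bounded by a hyperplane through the origin is $(m-\Lambda(S))/2$. This is $2d$ if the Subset Sum instance is solvable and $2d+1$ otherwise.

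In particular, the vectors can be scaled by positive numbers to sum to zero. They are then the Gale transform of a polytope with $5d+2$ vertices in dimension $4d$, computable in polynomial time. By Gale duality [9], every $2d$ of its vertices form a face exactly when every such halfspace contains at least $2d+1$ of the vectors. ∎

## 5 Attainable Convergence Rates

If every weak classifier has edge at least $\gamma$, the training error of AdaBoost after $T$ rounds is at most $(1-4\gamma^2)^{T/2}$ [19]. On a sample with $\gamma(S)\ge1/2-\epsilon$, an ideal weak learner therefore gives training error at most
$$\big(4\epsilon(1-\epsilon)\big)^{T/2}. \tag{5}$$
In polynomial time only a linear decrease can be guaranteed, whatever the boosting rule and the weak learner. Part (a) below is the construction of Baum [3].

**Theorem 5** *Fix rationals $0<\epsilon\le1/4$ and $\epsilon<\beta<1$. Consider samples in general position with $d=\lceil m^\beta\rceil$.*

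*(a) For every even $T$, a vote of at most $T$ linear classifiers with training error at most $\max\{0,\frac12-\frac{Td}{2m}\}$ can be found in polynomial time.*

*(b) Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, on every such sample with $\gamma(S)\ge1/2-\epsilon$, a number $T$ and a vote of $T$ linear classifiers with training error less than*
$$\frac12-\frac{T(d+m^\epsilon)}{2m}=\frac12-(1+o(1))\frac{Td}{2m}.$$

**Proof** (a) By symmetry, suppose that at most $m/2$ examples are positive. Divide them into groups of $d$, the last of which may be smaller. Each group lies on a hyperplane containing no other sample point. Two classifiers with boundaries parallel and close to this hyperplane have sum $2$ on the group and $0$ on the rest of the sample. Take these classifiers for the first $T/2$ groups, or for all groups if there are fewer, with unit weights and $\alpha_0=-1$. The only errors are the positive examples in the remaining groups.

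(b) In case (B) of Theorem 2 no such vote exists. Running the algorithm up to its time bound and evaluating its output would therefore distinguish (A) from (B). ∎

**Remark 3** By (5), each sample in part (b) is fitted exactly by a vote of $O(\log m)$ linear classifiers. The number that an efficient algorithm needs in the worst case is $(1+o(1))m/d$, which is enough to memorize arbitrary labels. Since a vote is a threshold network with one hidden layer, the same holds for the width of such networks.

## 6 Discussion

We have located the transition anticipated by Mannor and Meir. It lies at $\gamma=1/(2m)$ for arbitrary weighted points and at $\gamma=d/(2m)$ in general position. In both cases their elementary argument reaches it. We have also shown that the existence of excellent linear weak classifiers does not improve the worst-case rate of efficient boosting.

The results limit what geometric criteria for a large edge, such as those of [17], can achieve in high dimension. Unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time test that accepts every sample with $\gamma(S)\ge1/2-\epsilon$ must also accept samples with $\gamma(S)=O(m^{-1+\epsilon})$.

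Two questions remain open. Our coordinates have polynomially many bits and range over many scales, so the proofs do not locate the threshold for Boolean or well-separated data. Also, for uniform weights under the promise (A), we do not know whether the term $m^\epsilon$ in Theorem 2 can be removed. Theorem 3(b) obtains exactness by using unequal weights, and Theorem 4 by dropping the promise.
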